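# How many dimensions does nearest neighbor search need? The exact exponent for monotone norms and independent log-concave attributes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hinneburg, Aggarwal and Keim proposed to answer a high dimensional nearest neighbor query in a few dimensions selected for that query. We determine how many dimensions this takes in the following model. The $n$ data points are drawn independently from a known distribution with independent log-concave attributes, and the distance is an arbitrary monotone norm.

For every fixed $c>1$ and every query, there is a set of at most
$$(\ln n)^{\frac{c+1}{c-1}+o(1)}$$
coordinates from which one can select a data point whose expected distance, measured in all dimensions, is at most $c$ times the expected distance of the nearest neighbor. The bound does not depend on the dimensionality, the norm or the distribution, and the exponent is optimal for the model. The coordinates are found by thresholding a score for single dimensions. As a consequence we obtain, in the same model, an asymptotically sharp bound on the ratio of the mean distance to the expected nearest neighbor distance when all dimensions are treated equally.

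**Keywords:** Nearest Neighbor Search, Projected Search, Log-concave Distributions, Hypercontractivity

## 1 Introduction

Given data points $X^1,\dots,X^n\in\mathbb R^d$ and a query $q$, nearest neighbor search asks for a point at distance
$$Dmin=\min_j\|X^j-q\|.$$
Beyer et al. [3] showed that in high dimensions this point is often hardly closer than any other. Hinneburg, Aggarwal and Keim [10] argued that one cause is the equal treatment of all dimensions. In their view a few dimensions are relevant, these vary with the query, and the search should be carried out in the corresponding projection. They selected dimensions by a genetic and greedy heuristic and supported the approach by experiments.

This leaves a basic question. When a distance does single out a near point, is a low dimensional projection responsible, and how many dimensions does it have? A general norm can couple all $d$ attributes, so it is not clear that there is any bound independent of $d$.

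We answer the question for monotone norms and independent log-concave attributes. The attributes may have different laws, for example uniform, Gaussian and exponential at arbitrary scales, and the query may lie anywhere. For fixed $\kappa>1$ and $n\to\infty$, the best factor in expected distance that $(\ln n)^\kappa$ dimensions guarantee over this class tends to
$$\frac{\kappa+1}{\kappa-1}.$$
The projected search uses the same $n$ points as the full search. Its dimensions depend on the query, the norm, $n$ and the distribution, but not on the sample.

The loss of contrast has been studied for $L_p$ distances [1, 10], and Durrant and Kabán [5] proved a converse to the theorem of [3]. Random projections [11] reduce Euclidean search to $O(\ln n)$ dimensions, but they use linear combinations of all attributes. For arbitrary data sets, Herold et al. [9] answer $L_1$ and $L_2$ queries from a number of coordinates nearly linear in $n$, and White and Zhang [21] study this problem for $L_\infty$.

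Two lines of work are closer in method. The first is the junta theorem of Friedgut [7], with its versions for $L_\infty$-Lipschitz functions by Austin [2] and for fractionally subadditive functions by Feldman and Vondrák [6]. These approximate a function in the mean by a function of few coordinates. The nearest neighbor lies in a region of probability about $1/n$, which an approximation of fixed accuracy in the mean does not control.

The second is the work of Paouris, Tikhomirov and Valettas [18]. For a standard Gaussian vector $G$ and a monotone norm in a balanced position, they prove
$$P\big[\|G\|\le(1-\varepsilon)E\|G\|\big]\le2\exp(-d^{a\varepsilon})$$
for $0<\varepsilon<1/2$, with an absolute constant $a>0$. This gives a form of our Corollary 2.5 for Gaussian data and the central query. Like them, we use Ornstein–Uhlenbeck smoothing and hypercontractivity, a use of hypercontractivity that goes back to Kahn, Kalai and Linial [12].

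Our proof has two further steps. We smooth a transport map onto the ball around the query, which separates the relevant dimensions from the others without increasing relative entropy. This is why no additional data points are needed. We also prove a smoothing inequality for all one dimensional log-concave laws, whose constant gives the exact exponent.

## 2 Nearest Neighbor Search in Few Dimensions

### 2.1 Model and Main Results

A norm is *monotone* if $|x_i|\le|y_i|$ for all $i$ implies $\|x\|\le\|y\|$. Examples are weighted $L_p$ norms, sums of the largest absolute coordinates, and nested combinations of these. An *instance* consists of a monotone norm on $\mathbb R^d$, a query $q\in\mathbb R^d$, and a product distribution $\mu=\mu_1\otimes\dots\otimes\mu_d$ in which each $\mu_i$ has a log-concave density. The data are $n\ge2$ independent samples from $\mu$.

| Symbol | Meaning |
|---|---|
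| $Y$ | a fresh sample from $\mu$ |
| $x_T,\ \mu_T$ | restriction to the dimensions in $T\subseteq\{1,\dots,d\}$ |
| $F(r)$ | $P[\lVert Y-q\rVert\le r]$, a continuous function of $r$ |
| $m_i$ | $E\lvert Y_i-q_i\rvert$ |
| $dist_T(x)$ | $E\lVert(x_T,Y_{T^c})-q\rVert$, a function of $x_T$ only |
| $KL(\cdot\,\Vert\,\cdot)$ | relative entropy, with natural logarithms |
| $\varphi,\ \Phi$ | standard Gaussian density and distribution function |

Table 1: Notation

The *projected nearest neighbor* $X^{(T)}$ is a data point that minimizes $dist_T$, with ties broken by index. Its coordinates outside $T$ play no part in its selection, so
$$E\|X^{(T)}-q\|=E\min_j dist_T(X^j).\tag{1}$$
No rule that sees only the columns $T$ of the data has smaller expected distance.

We first recall the dilation inequality of Lovász and Simonovits, in the form given by Guédon.

**Theorem 2.1** *Let $\lambda$ be a log-concave probability measure, and let $K$ be a compact convex set with $K=-K$. Then $1-\lambda(tK)\le(1-\lambda(K))^{(t+1)/2}$ for $t\ge1$.*

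**Proof:** See [8, 14]. ■

Applied to balls around $q$, it gives
$$P[Dmin>tr]\le P[Dmin>r]^{(t+1)/2}\qquad(t\ge1).\tag{2}$$
The same holds for $\min_j dist_T(X^j)$. Indeed, $dist_T$ is convex and symmetric about $q_T$, and by monotonicity it grows by a factor of at most $t$ under dilation by $t$ about $q_T$.

Our main result is the following.

**Theorem 2.2** *Let $c>1$ and $\kappa>\frac{c+1}{c-1}$. There is a constant $C=C(c,\kappa)$ such that for every instance and every $n\ge2$ there is a set $T$ with*
$$|T|\le C(\ln n)^\kappa\qquad\text{and}\qquad E\|X^{(T)}-q\|\le c\cdot E[Dmin].$$

**Proof:** See Section 4 and the Appendix. ■

The exponent cannot be lowered. The example combines the maximum norm with the extremal case of Theorem 2.1.

**Theorem 2.3** *Fix $\kappa>1$. For all large $n$ there is an instance with $d=2\lceil(\ln n)^\kappa\rceil$ in which every $T$ with $|T|\le d/2$ satisfies*
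$$E\|X^{(T)}-q\|\ge\Big(\frac{\kappa+1}{\kappa-1}-o(1)\Big)E[Dmin].$$

**Proof:** Take the $L_\infty$ norm, standard exponential attributes, and $q=(a,\dots,a)$ with $e^{2a}=4d/\ln n$. Then $a=\frac{\kappa-1}2\ln\ln n+O(1)$, and $F(a)=(1-e^{-2a})^d\ge n^{-1/2}$. Bounding $Dmin$ by $\|X^1-q\|$ when no other point is within distance $a$, we get
$$E[Dmin]\le a+(1-F(a))^{n-1}E\|Y-q\|=a+o(1).$$
At least $d/2$ coordinates of $X^{(T)}$ are independent standard exponentials. Hence its expected distance is at least $\ln(d/2)-a=\frac{\kappa+1}2\ln\ln n+O(1)$. ■

Since $\frac{\kappa+1}{\kappa-1}>c$ exactly when $\kappa<\frac{c+1}{c-1}$, the two theorems determine the exponent for every $c$. Table 2 lists some values.

| Factor $c$ | Dimensions needed in the worst instance |
|---|---|
| $1+\varepsilon$ | $(\ln n)^{1+2/\varepsilon+o(1)}$ |
| $2$ | $(\ln n)^{3+o(1)}$ |
| $3$ | $(\ln n)^{2+o(1)}$ |

Table 2: Accuracy against number of dimensions

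### 2.2 Consequences

The guarantee in expectation yields one for the individual data set.

**Corollary 2.4** *For $\varepsilon,\delta\in(0,1)$ there are $C$ and $\kappa$ such that every instance has, for every $n\ge2$, a set $T$ with $|T|\le C(\ln n)^\kappa$ and*
$$P\big[\|X^{(T)}-q\|\le(1+\varepsilon)Dmin\big]\ge1-\delta.$$

**Proof:** Choose $r$ with $P[Dmin\le r]=\delta/2$. Integrating (2) gives $E[Dmin]\le5r/\delta$. Apply Theorem 2.2 with $c=1+\varepsilon\delta^2/10$. The nonnegative variable $\|X^{(T)}-q\|-Dmin$ has mean at most $\varepsilon\delta r/2$, so it exceeds $\varepsilon r$ with probability at most $\delta/2$. ■

The next consequence confirms, within our model, the diagnosis of [10]. Say that an instance *treats all dimensions equally* if the variables $Y_i-q_i$ have a common law and the norm is invariant under a transitive group of coordinate permutations.

**Corollary 2.5** *Let $c,\kappa,C$ be as in Theorem 2.2. If an instance treats all dimensions equally and $d>C(\ln n)^\kappa$, then $E\|Y-q\|\le c\cdot E[Dmin]$.*

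**Proof:** The set $T$ constructed in Section 4.2 is invariant under the group. It has fewer than $d$ elements, so it is empty. ■

For such instances, the ratio $E\|Y-q\|/E[Dmin]$ therefore tends to $1$ whenever $n\ge3$ and $\ln d/\ln\ln n\to\infty$. The instance of Theorem 2.3 treats all dimensions equally, so the exponent is optimal here too.

## 3 The Role of the Assumptions

The following examples show that the dimensions must depend on the query, and that three of our assumptions cannot simply be dropped.

**1. Dependence on the Query:** Take uniform data in $[-1,1]^d$ and the $L_\infty$ norm. Given $T$ with $|T|\le d/2$, let $q$ be a coordinate unit vector $e_i$ with $i\notin T$. Then $E[Dmin]\le1+2^{-n}$. As $d\to\infty$, the expected distance of $X^{(T)}$ tends to $E\max(1,|Y_i-1|)=5/4$. So for $c<5/4$ and large $n,d$, no single set of $d/2$ dimensions serves all queries.

**2. Monotonicity:** Take standard Gaussian data, $q=0$, and the norm $|\sum_ix_i|+\xi\|x\|_2$ with $\xi>0$ sufficiently small. Then $E[Dmin]=O(\sqrt d/n)$. If $|T|\le d/2$, the expected distance of $X^{(T)}$ is at least $\sqrt{d/\pi}$.

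**3. Convexity:** Take uniform data in $[0,1]^d$, $q=0$, and the dissimilarity $\min_i|x_i|$, which is monotone and homogeneous but not a norm. Then $E[Dmin]=1/(nd+1)$, whereas a point chosen from $k$ columns has expected dissimilarity at least $1/(nk+d+1)$. For large $n$, a constant factor requires $k$ proportional to $d$.

**4. Log-concavity:** Let $d\ge2$, and let each attribute be $1$ with probability $1/d$ and $0$ otherwise. For the $L_1$ norm and $q=0$ we have $E[Dmin]\le(3/4)^{n-1}$. If $|T|\le d/2$, the expected distance of $X^{(T)}$ is at least $1/2$.

## 4 Selecting the Relevant Dimensions

### 4.1 Definition

Our quality criterion rates one dimension at a time. It measures how much closer to the query a point is in that dimension, once we know that the point is close overall.

**Definition 4.1 (Relevance)** *For a radius $r$ with $F(r)>0$, the relevance of dimension $i$ is*
$$rel_i(r)=1-\frac{E\big[\,|Y_i-q_i|\ \big|\ \|Y-q\|\le r\,\big]}{m_i}.$$

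Lemma A.1 shows that $0\le rel_i(r)\le1$.

### 4.2 Projected Search Algorithm

Figure 1 gives the procedure. The constants $\alpha,\tau,\eta_0>0$ depend only on $c$ and $\kappa$ and are fixed in the proofs.

> **projected_search**
>
> choose $r_-,r_+$ with $P[Dmin\le r_-]=\alpha$ and $P[Dmin\le r_+]=1-\alpha$
>
> $\mathcal R:=\big(\{(1+\alpha)^jr_-:j=0,1,\dots\}\cap[r_-,r_+]\big)\cup\{r_+\}$
>
> $\eta:=\eta_0\,(\ln(n/\alpha))^{1-\kappa}$
>
> $T:=\{i:\ rel_i((1+\tau)r)>\eta\text{ for some }r\in\mathcal R\}$
>
> **return** a data point that minimizes $dist_T$

Figure 1: Projected search with the relevance criterion

Only the last line reads the data, and there is no search over subsets of dimensions. The scores are means under $\mu$ conditioned on events of probability at least $\alpha/n$, so they can be estimated by simulation. We make no claim about query time.

### 4.3 Distance Distributions

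The algorithm rests on a comparison between the distributions of the full and the projected distance. After the radius is enlarged by the factor $c$, no probability is lost.

**Theorem 4.2** *Let $c>1$, $\kappa>\frac{c+1}{c-1}$ and $\alpha\in(0,1)$. There are $\tau,\eta_0,C>0$, depending only on these numbers, with the following property. In any instance, suppose that $M\ge1$ and $e^{-M}\le F(r_0)\le1-\alpha$. Then*
$$T_0=\{i:\ rel_i((1+\tau)r_0)>\eta_0M^{1-\kappa}\}$$
*has at most $CM^\kappa$ elements, and every $T\supseteq T_0$ satisfies*
$$P[dist_T(Y)\le c\,r_0]\ge F(r_0).$$

**Proof:** See the Appendix. ■

**Proof of Theorem 2.2:** Choose $c'\in(1,c)$ with $\kappa>\frac{c'+1}{c'-1}$. Then choose $\alpha\in(0,1/4]$ so small that
$$c'(1+\alpha)\Big(\frac1{1-\alpha}+8\alpha\log_2\frac1\alpha\Big)\le c.\tag{3}$$
Take $\tau,\eta_0$ from Theorem 4.2 for $c',\kappa,\alpha$, and let $T$ be as in Figure 1.

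By (2), $r_+/r_-\le(2/\alpha)\ln(1/\alpha)$, so $|\mathcal R|$ is bounded in terms of $\alpha$. Each $r\in\mathcal R$ satisfies $\alpha/n\le F(r)\le1-\alpha$. Write $D_T=\min_jdist_T(X^j)$. Theorem 4.2 with $M=\ln(n/\alpha)$ gives the bound on $|T|$, and also
$$P[D_T>c'r]\le P[Dmin>r]\qquad(r\in\mathcal R).$$

Every $r\in[r_-,r_+]$ has an element of $\mathcal R$ in $[r,(1+\alpha)r]$. Every $r<r_-$ has $P[Dmin>r]\ge1-\alpha$. Hence
$$P[D_T>c'(1+\alpha)r]\le\frac{P[Dmin>r]}{1-\alpha}\qquad(0\le r\le r_+).$$
For $r=tr_+$ with $t\ge1$, the left side is at most $\alpha^{(t+1)/2}$, by (2) for $D_T$. Integrating over $r$ gives
$$\frac{E[D_T]}{c'(1+\alpha)}\le\frac{E[Dmin]}{1-\alpha}+2\alpha r_+.$$
Finally, apply (2) at a median of $Dmin$, which is at most $2E[Dmin]$. This gives $r_+\le4\log_2(1/\alpha)\,E[Dmin]$. The claim follows from (1) and (3). ■

## 5 Conclusion

For monotone norms and independent log-concave attributes, polylogarithmically many dimensions, chosen for the query, recover the expected nearest neighbor distance up to any fixed factor $c>1$. The optimal exponent over this class is $(c+1)/(c-1)$. The relevant dimensions can be recognized one at a time, and if there are none, a random point is already within the factor $c$ in expectation.

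The theorem assumes a known product distribution. It does not cover dependent attributes or unlabeled mixtures of clusters, such as the data used in the experiments of [10]. We do not know whether a polylogarithmic bound holds for all log-concave distributions.

## Appendix

We prove Theorem 4.2. After translating $\mu$, we may assume $q=0$. Besides Theorem 2.1, we use four known facts.

* **(F1)** [19] Marginals of log-concave densities are log-concave. In particular, $\ln F$ is concave where $F>0$.
* **(F2)** [4] If $Q$ is the quantile function of a log-concave density on $\mathbb R$, then $Q'=1/I$ for a positive concave function $I$ on $(0,1)$.
* **(F3)** [17] For $0<\theta<1$, let $P_\theta f(x)=Ef(\sqrt\theta\,x+\sqrt{1-\theta}\,G)$, with $G$ standard Gaussian. In Gaussian space of any dimension, $\|P_\theta f\|_{L^b}\le\|f\|_{L^a}$ for $a>1$ and $b=1+(a-1)/\theta$.
* **(F4)** [20] The function $\lambda=\varphi/(1-\Phi)$ is convex, and $\lambda(g)-g$ is positive and decreasing.

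Markov's inequality gives $P[|Y_i|>e\,m_i]\le1/e$, so Theorem 2.1 implies
$$P[|Y_i|>z\,m_i]\le2e^{-z/6}\qquad(z\ge0).\tag{4}$$

### Total Relevance

**Lemma A.1** *Whenever $F(r)>0$, we have $0\le rel_i(r)\le1$. If $F(r_0)>0$, $0<\tau\le1$ and $r=(1+\tau)r_0$, then*
$$\sum_irel_i(r)\le\frac{C_0}\tau\ln\frac{F(r)}{F(r_0)}$$
*with an absolute constant $C_0$.*

**Proof:** Let $Z=|Y_i|/m_i$ have density $f$, and put $S=P[Z>a]$. Since $EZ=1$,
$$E[1-Z;\,Z\le a]=E[Z-1;\,Z>a].$$
The left side is nonnegative for $a\le1$, and the right side for $a\ge1$. A line in direction $i$ meets a ball in an interval symmetric about $x_i=0$, so $rel_i\ge0$. The bound $rel_i\le1$ is clear.

If $S\ge1/2$, the displayed quantity is at most $1-S\le2S\ln(1/S)$. If $S<1/2$, it is at most $\int_0^\infty\min(S,2e^{-z/6})\,dz=6S\ln(2e/S)$, by (4). Differentiating Theorem 2.1 at $t=1$ gives $af(a)\ge\frac12S\ln(1/S)$ for almost every $a$. Hence
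$$E[1-Z;\,Z\le a]\le C_1\,af(a)$$
with an absolute constant $C_1$. Integrating against $-w'(a)$, we obtain
$$E[(1-Z)w(Z)]\le C_1E[-Zw'(Z)]\tag{5}$$
for every nonincreasing Lipschitz function $w$ on $[0,\infty)$ with bounded support.

Let $\psi$ be $1$ on $[0,r]$, linear on $[r,r+\xi]$, and $0$ afterwards. Apply (5) to $\chi(x)=\psi(\|x\|)$ in each coordinate and sum. By homogeneity, $\sum_ix_i\partial_i\chi=\|x\|\psi'(\|x\|)$ almost everywhere. Therefore
$$\sum_iE\Big[\Big(1-\frac{|Y_i|}{m_i}\Big)\chi(Y)\Big]\le C_1(r+\xi)\frac{F(r+\xi)-F(r)}\xi.$$
Letting $\xi\to0$ gives $\sum_irel_i(r)\le C_1\,r\,(\ln F)'_+(r)$. By (F1), this right derivative is at most the slope of $\ln F$ between $r_0$ and $r$. Since $r/(r-r_0)\le2/\tau$, the lemma follows. ■

### Smoothing in One Dimension

The *Gaussian quantile map* of a log-concave density with quantile function $Q$ is $h=Q\circ\Phi$. It is strictly increasing and carries a standard Gaussian $G$ to that density. By (F2), $h'=\varphi/I(\Phi)$ is locally Lipschitz. By (4), $h$ grows at most quadratically. Write $\mathcal Lh(g)=h''(g)-gh'(g)$.

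**Lemma A.2** *For every such $h$ and almost every $g$,*
$$|\mathcal Lh(g)|\le2\,E|h(G)-h(g)|.$$

**Proof:** By reflection we may assume $g\ge0$. Write $u=\Phi(g)\ge1/2$ and $\varphi=\varphi(g)$. We may assume that $I$ is differentiable at $u$, and we rescale $h$ so that $I(u)=1$. Put $a=I'(u)$. By concavity, $0<I(v)\le1+a(v-u)$ on $(0,1)$, and hence $-\frac1{1-u}\le a\le\frac1u$. We have $\mathcal Lh(g)=-(2g\varphi+a\varphi^2)$ and
$$A:=2E|h(G)-h(g)|=2\int_0^u\frac{v}{I(v)}\,dv+2\int_u^1\frac{1-v}{I(v)}\,dv.$$
We must show $|2g\varphi+a\varphi^2|\le A$.

*Case 1: $a\ge0$.* Put $w=u-\frac12$, so that $w\ge g\varphi$. From $1/I(v)\ge1-a(v-u)$ we get
$$A\ge u^2+(1-u)^2+\tfrac a3\big(u^3-(1-u)^3\big)\ge\tfrac12+2w^2+\tfrac{aw}2.$$
Using $au\le1$,
$$A-2g\varphi\ge2(1-u)^2+\tfrac{aw}2\ge a\big(2u(1-u)^2+\tfrac w2\big)=a\big(\tfrac14-w^2+2w^3\big).$$
The last bracket is at least $\frac14-\frac1{27}>\frac1{2\pi}\ge\varphi^2$.

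*Case 2: $a<0$, lower bound.* Here $I\le\frac1{1-u}$ on $(0,u)$ and $I\le1$ on $(u,1)$. Thus $A\ge(1-u)(u^2+1-u)\ge\frac34(1-u)$. By (F4),
$$-a\varphi^2-2g\varphi\le(1-u)\big(\lambda(g)^2-2g\lambda(g)\big)\le(1-u)(\lambda(g)-g)^2\le\tfrac2\pi(1-u)\le A.$$

*Case 3: $a<0$, upper bound.* Put $x=-au>0$ and
$$R(x)=2\int_0^1\frac{1-s}{1+xs}\,ds=\frac{2\big((1+x)\ln(1+x)-x\big)}{x^2}.$$
The first integral in $A$ gives $A\ge u^2R(x)$. It therefore suffices to prove
$$J(x):=u^2R(x)+\frac{x\varphi^2}u\ge2g\varphi\qquad\text{for all }x>0.\tag{6}$$

The function $R$ is convex. The function $1/R$ is concave, being a harmonic mean of positive affine functions. Its tangents at $0$ and at $4$ are $1+x/3$ and $1.1675\ldots+0.2022\ldots x$. Hence $R(x)\ge b_1/(b_2+x)$ for $(b_1,b_2)=(3,3)$ and for $(b_1,b_2)=(4.9,5.8)$. By the arithmetic-geometric mean inequality,
$$J(x)-2g\varphi\ge2\varphi\,\omega(g),\qquad\omega(g)=\sqrt{b_1\Phi(g)}-\frac{b_2}2\,\frac{\varphi(g)}{\Phi(g)}-g.$$
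Since $\varphi(g)/\Phi(g)=\lambda(-g)$, (F4) shows that $\omega$ is concave for $g\ge0$. For the first pair, $\omega(0)>0.02$ and $\omega(1)>0.15$. For the second, $\omega(1)>0.19$ and $\omega(2)>0.02$. This proves (6) for $0\le g\le2$.

For $g\ge2$, put $x_0=3/(2\varphi)$, so that $2\ln x_0\ge g^2+2.64$. If $x\ge x_0$, then $xR(x)\ge2\ln x-2\ge g^2+0.64$. Since $(1-u)g^2\le g\varphi<0.11$, we get $uxR(x)\ge g^2$. Hence
$$J(x)\ge2\varphi\sqrt{uxR(x)}\ge2g\varphi.$$
Finally, $-x^2R'(x)=(2+4/x)\ln(1+x)-4$, which at $x_0$ is at least $g^2-1.36\ge2.64$. As $u^3>0.93$,
$$J'(x_0)\le\varphi^2\Big(\frac1u-\frac{2.64}{2.25}\,u^2\Big)<0.$$
By convexity, $J(x)\ge J(x_0)$ for $x\le x_0$. This completes the proof of (6). ■

Fix $\theta\in(0,1)$ and $\tau\in(0,1/3]$, and put
$$c_1=\frac{2-\theta+\tau}\theta.$$
We define a *noisy copy* $g'$ of $g\in\mathbb R$ using a fresh standard Gaussian $G$. With probability $1/(2-\theta+\tau)$, let $g'=\sqrt\theta\,g+\sqrt{1-\theta}\,G$. Otherwise let $g'=G$.

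**Lemma A.3** *For the Gaussian quantile map $h$ of any log-concave density, and every $g$,*
$$E|h(g')|\ge\frac{|h(g)|}{c_1}+\frac\tau3\,E|h(G)|.$$

**Proof:** Put $m=E|h(G)|$ and $\psi=|h|+m$. In the sense of distributions, $\mathcal L\psi$ equals $\operatorname{sgn}(h)\mathcal Lh$ plus a nonnegative point mass at the zero of $h$, if there is one. Lemma A.2 therefore gives $\mathcal L\psi\ge-2\psi$.

The operator $\mathcal L$ generates the semigroup $t\mapsto P_{e^{-2t}}$. Since $\psi$ has polynomial growth, we may test the inequality against the Gaussian kernel of this semigroup. It follows that $e^{2t}P_{e^{-2t}}\psi(g)$ is nondecreasing in $t$. Thus $P_\theta\psi\ge\theta\psi$, that is, $P_\theta|h|\ge\theta|h|-(1-\theta)m$. Consequently
$$E|h(g')|=\frac{P_\theta|h|(g)+(1-\theta+\tau)m}{2-\theta+\tau}\ge\frac{\theta|h(g)|+\tau m}{2-\theta+\tau}.$$
The denominator is less than $3$. ■

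### Separating the Relevant Dimensions

**Proposition A.4** *Let $\theta,\tau,c_1$ be as above, and let $1<p<1/\theta$. There is $C_2=C_2(\theta,\tau,p)$ with the following property. For every $r$ with $F(r)>0$ and every $T$, there is a distribution $\pi$ on $\mathbb R^T$ with*
$$KL(\pi\,\|\,\mu_T)\le\ln\frac1{F(r)},$$
*such that a sample $W$ from $\pi$, independent of $Y$, satisfies*
$$P\big[\|(W,Y_{T^c})\|>c_1r\big]\le C_2\sum_{i\notin T}rel_i(r)^p.$$

**Proof:** Number the dimensions so that $T=\{1,\dots,k\}$. Let $\nu$ be $\mu$ conditioned on the ball $\{\|x\|\le r\}$. Let $G$ be standard Gaussian in $\mathbb R^d$. For $i>k$, realize $Y_i=h_i(G_i)$, where $h_i$ is the Gaussian quantile map of $\mu_i$.

*Step 1: a sequential coupling.* We generate the absolute values $Z_1,\dots,Z_d$ of a sample from $\nu$ one at a time, in the manner of [13, 15].

For $i\le k$, the conditional law of $x_i$ under $\nu$, given the coordinates already generated, is log-concave by (F1). Let $H_i(G_{<i};\cdot)$ be its Gaussian quantile map. Put $x_i=H_i(G_{<i};G_i)$ and $Z_i=|x_i|$.

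For $i>k$, the conditional law of $x_i$ given $x_{<i}$ has a density with respect to $\mu_i$ proportional to $P[\|(x_{<i},x_i,Y_{>i})\|\le r]$. This depends only on absolute values and is nonincreasing in $|x_i|$. So the conditional law of $|x_i|$ is determined by $Z_{<i}$, and it is stochastically smaller than the law of $|Y_i|$. Obtain $Z_i$ from $|Y_i|$ by the quantile coupling of these two laws. Then $Z_i\le|Y_i|$.

The vector $Z=Z(G)$ satisfies $\|Z\|\le r$ almost surely. For $i>k$, the function $v_i=(|Y_i|-Z_i)/m_i$ of $G$ satisfies
$$0\le v_i\le|Y_i|/m_i,\qquad Ev_i=rel_i(r).\tag{7}$$

*Step 2: smoothing.* Let $G'$ consist of independent noisy copies of the coordinates of $G$. It is again standard Gaussian. Define
$$\bar Z=E[Z(G')\mid G],\qquad\bar v_i=E[v_i(G')\mid G],$$
and, for $i\le k$,
$$\bar H_i(G_{<i};t)=E[H_i(G'_{<i};t)\mid G_{<i}],\qquad W_i=\bar H_i(G_{<i};G_i).$$
Let $\pi$ be the law of $W$. The vector $W$ is a function of $G_T$, so it is independent of $Y_{T^c}$. By convexity, $\|\bar Z\|\le r$.

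For $i\le k$, condition on $G$ and $G'_{<i}$, and apply Lemma A.3 to $H_i(G'_{<i};\cdot)$. This gives
$$\bar Z_i\ge\frac1{c_1}E\big[\,|H_i(G'_{<i};G_i)|\ \big|\ G\,\big]\ge\frac{|W_i|}{c_1}.$$
For $i>k$, Lemma A.3 applied to $h_i$ gives
$$\bar Z_i\ge\frac{|Y_i|}{c_1}+m_i\Big(\frac\tau3-\bar v_i\Big).$$
By monotonicity of the norm, $\|(W,Y_{T^c})\|\le c_1r$ unless $\bar v_i>\tau/3$ for some $i>k$.

*Step 3: the exceptional event.* The operator $v_i\mapsto\bar v_i$ is an average of operators that apply $P_\theta$ and then integrate out some coordinates. By (F3) and Markov's inequality, for $a>1$ and $b=1+(a-1)/\theta$,
$$P[\bar v_i>\tau/3]\le(3/\tau)^b\,(Ev_i^a)^{b/a}.$$
By Hölder's inequality, (7) and (4),
$$Ev_i^a\le(Ev_i)^{1-1/a}\big(Ev_i^{a^2-a+1}\big)^{1/a}\le C(a)\,rel_i(r)^{1-1/a}.$$
The resulting exponent $\frac ba(1-\frac1a)$ tends to $1/\theta$ as $a\to\infty$. Fix $a$ so that it is at least $p$. Since $rel_i(r)\le1$, a union bound over $i>k$ gives the stated probability estimate.

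*Step 4: entropy.* Let $e^{-V_i}$ be the density of $\mu_i$. Suppose $h$ is absolutely continuous, with $h'>0$ almost everywhere. Then the law of $h(G_i)$ has relative entropy
$$\mathcal E_i(h)=\int\big(\ln\varphi(t)-\ln h'(t)+V_i(h(t))\big)\varphi(t)\,dt$$
with respect to $\mu_i$. This is convex in $h$, because $V_i$ is convex. It is the one dimensional case of displacement convexity [16].

All our maps take values in one bounded interval, so $V_i(h)$ is uniformly bounded below and $\int h'\varphi$ is uniformly bounded above. Fubini's theorem and Jensen's inequality therefore apply, and give
$$E\,\mathcal E_i\big(\bar H_i(G_{<i};\cdot)\big)\le E\,\mathcal E_i\big(H_i(G'_{<i};\cdot)\big).$$
Each $\bar H_i$ is strictly increasing in $t$, so $W_{<i}$ determines $G_{<i}$. Summing over $i\le k$ and using the chain rule on both sides,
$$KL(\pi\,\|\,\mu_T)\le KL(\nu_T\,\|\,\mu_T)\le KL(\nu\,\|\,\mu)=\ln\frac1{F(r)}.\qquad■$$

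### Proof of Theorem 4.2

Put $p=\kappa/(\kappa-1)$. The assumption on $\kappa$ says exactly that $p<(c+1)/2$. Choose $\theta$ with $p<1/\theta<(c+1)/2$. Then $(2-\theta)/\theta<c$, so we can fix $\tau\in(0,1/3]$ with
$$c_1(1+\tau)(1+2\tau)\le c.$$

Let $r=(1+\tau)r_0$, $L=\ln(1/F(r_0))$ and $\Gamma=\ln(F(r)/F(r_0))$. By Theorem 2.1,
$$F(r)-F(r_0)\ge(1-F(r_0))\big(1-(1-F(r_0))^{\tau/2}\big)\ge\tfrac{\alpha\tau}2F(r_0).$$
Hence $\Gamma_0:=\ln(1+\alpha\tau/2)\le\Gamma\le L\le M$.

By Lemma A.1, $\sum_irel_i(r)\le C_0\Gamma/\tau$. This gives $|T_0|\le C_0M^\kappa/(\tau\eta_0)$. Since $(\kappa-1)(p-1)=1$, it also gives, for $T\supseteq T_0$,
$$\sum_{i\notin T}rel_i(r)^p\le\frac{C_0\,\eta_0^{p-1}}\tau\cdot\frac\Gamma M.$$

Take $\pi$ from Proposition A.4, and let
$$B=\big\{x\in\mathbb R^T:\ P[\|(x,Y_{T^c})\|>c_1r]\le\tau\big\}.$$
By Markov's inequality, $\delta:=1-\pi(B)\le\zeta\,\Gamma/M$, where $\zeta=C_0C_2\eta_0^{p-1}/\tau^2$. Fix $\eta_0$ so small that $\zeta<1$ and
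$$\zeta\Big(2+\ln\frac e{\zeta\Gamma_0}\Big)<1.$$

We claim that $\mu_T(B)\ge e^{-L}$. Suppose not. Apply the data processing inequality to the indicator of $B$, and bound the binary entropy by $\delta\ln(e/\delta)$. This gives
$$L-\Gamma\ge KL(\pi\,\|\,\mu_T)\ge(1-\delta)L-\delta\ln(e/\delta).$$
The function $\delta\ln(e/\delta)$ is increasing on $[0,1]$, and $M\ge1$. Therefore
$$\Gamma\le\delta M+\delta\ln\frac e\delta\le\zeta\Gamma+\frac{\zeta\Gamma}M\ln\frac{eM}{\zeta\Gamma_0}\le\zeta\Gamma\Big(2+\ln\frac e{\zeta\Gamma_0}\Big)<\Gamma,$$
a contradiction.

Finally, let $x\in B$. The set $K=\{y:\|(x,y)\|\le c_1r\}$ is compact, convex and symmetric, with $\mu_{T^c}(K)\ge1-\tau$. By monotonicity, $\|(x,y)\|\le tc_1r$ for $y\in tK$ and $t\ge1$. Theorem 2.1 now gives
$$dist_T(x)\le c_1r\Big(1+\int_1^\infty\tau^{(t+1)/2}dt\Big)\le c_1r(1+2\tau)\le c\,r_0.$$
Thus $P[dist_T(Y)\le c\,r_0]\ge\mu_T(B)\ge F(r_0)$. ■
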